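\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic,hyperref}

\newcommand\C{\mathcal{C}}
\newcommand\D{\mathcal{D}}
\newcommand\G{\mathcal{G}}
\newcommand\HH{\mathcal{H}}
\newcommand\X{\mathcal{X}}
\newcommand\Z{\mathcal{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\z{\boldsymbol{z}}
\newcommand\err{\mathrm{err}}
\newcommand\repd{\mathrm{RepD}}
\newcommand\vc{\mathrm{VC}}
\newcommand\fat{\mathrm{fat}}
\newcommand\ent{\mathrm{ent}}
\newcommand\clip{\mathrm{clip}}
\newcommand\ind{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Nearly Tight Bounds for Pure Private Agnostic Learning with Unequal Users: Classification and Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

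\begin{document}
\maketitle

\begin{abstract}
The theory of user-level private learning mostly assumes that all users hold the same number of examples and ask for the same protection. We remove both assumptions. For every bounded real-valued concept class, and every population in which user $i$ holds $m_i$ examples and requires pure $\varepsilon_i$-differential privacy with $\varepsilon_i\le1$, we determine up to polylogarithmic factors when agnostic learning is possible. The answer is additive over users. At each scale a user has two explicit values. The sum of the first must reach the fat-shattering dimension, and the sum of the second must reach a scale-sensitive representation dimension. The condition is sufficient for every Lipschitz loss and necessary for the absolute and zero-one losses. One algorithm attains it for all populations, and it also protects the numbers $m_i$ and $\varepsilon_i$. The main tool is a prior over hypotheses that depends only slightly on each user and serves in place of a small cover of the class.
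\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dmns} limits the influence of one person on the output of an algorithm. Kasiviswanathan et al.~\cite{klnrs} asked how much data a learner needs under this constraint. For pure DP and binary concepts, Beimel, Nissim and Stemmer~\cite{bns} showed that the realizable case is governed by the representation dimension $\repd(\C)$. Li, Wang and Ye~\cite{lwy} showed that the agnostic case adds only the non-private cost $\vc(\C)/\alpha^2$, where $\alpha$ is the excess error.

When each user contributes $m$ examples, all of them must be protected together. Improving on Ghazi et al.~\cite{ghazi23}, Li et al.\ proved that
\[
\widetilde O\left(\frac{\repd(\C)}{\varepsilon}+\frac{\repd(\C)}{\sqrt m\alpha\varepsilon}+\frac{\vc(\C)}{m\alpha^2}\right)
\]
users suffice. They obtained a tight bound for thresholds and conjectured that the improvement extends to all classes. They also asked what happens when users hold different amounts of data.

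In applications, a few users often contribute a great deal and most contribute little. Users may also accept different privacy losses~\cite{agk,jyc}. The available data is then described by a whole list of sizes and privacy budgets, and the question of sample complexity becomes:
\begin{quote}\centering
\emph{From which populations of users can a class be learned privately?}
\end{quote}

The results above concern binary concepts. Real-valued classes have a different complexity at each scale. The users who help at one scale may be of little use at another, so we also ask:
\begin{quote}\centering
\emph{What is each user worth at each scale of a regression problem?}
\end{quote}

\subsection{Our Results}

We answer both questions up to polylogarithmic factors. Definitions are in Section~\ref{sec:pre}.

\paragraph*{A Characterization.} Suppose user $i$ holds $m_i$ examples and has privacy budget $\varepsilon_i\in(0,1]$. For $\theta\in(0,1]$, define the \emph{estimation value} and the \emph{representation value} of the population by
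\begin{equation}\label{eq:values}
A(\theta)=\sum_i\min\left(m_i\theta^2,\ \varepsilon_i\sqrt{m_i}\,\theta,\ \varepsilon_i\right),\qquad
B(\theta)=\sum_i\varepsilon_i\min\left(m_i\theta,\ 1\right).
\end{equation}
For $\C\subseteq[0,1]^\X$, let $\fat_\gamma$ and $\repd_\gamma$ be its fat-shattering and representation dimensions at scale $\gamma$. Put
\begin{equation}\label{eq:phi}
\Phi(\alpha)=\inf_{\alpha\le\gamma\le1/4}\ \min\left(\frac{A(\alpha/\gamma)}{\fat_\gamma},\ \frac{B(\alpha/\gamma)}{\repd_\gamma}\right).
\end{equation}
Our main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) is that, for a polylogarithmic factor $L$,
\[
\Phi(\alpha/256)\ge L\quad\Longrightarrow\quad\text{$\C$ is privately learnable to excess error $\alpha$}\quad\Longrightarrow\quad\Phi(32\alpha)\ge1/L .
\]
The first implication holds for every $1$-Lipschitz loss. The second holds for the absolute loss, and for the zero-one loss when $\C$ is binary.

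\paragraph*{One Learner for All Populations.} The lower bound applies to algorithms designed for one known population. Our learner needs only an upper bound on the total number of examples. It protects each user's size and budget along with the examples, and it can find the achievable accuracy itself (Corollary~\ref{cor:adapt}). In contrast, capping and merging contributions to make users equal can lose a polynomial factor, already for thresholds (Section~\ref{sec:cons}).

\paragraph*{Special Cases.} Table~\ref{tab:sum} lists several instances. For classification, the characterization answers the question of Li et al.\ on unequal users, and for identical users it reduces to the bound they conjectured. Rich real-valued classes behave differently. For linear predictors in Hilbert space the optimal error is $\widetilde\Theta((\sum_i\varepsilon_i)^{-1/2})$ whatever the $m_i$ are, so a user's examples after the first are essentially of no help.

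\begin{table}[t]
\caption{Instances of the characterization. Each condition is necessary and sufficient up to polylogarithmic factors and a constant factor in $\alpha$. See Section~\ref{sec:cons}.}
\label{tab:sum}
\vskip 0.1in
\centering
\resizebox{\columnwidth}{!}{%
\begin{tabular}{lll}
\toprule
Class & Users & Condition for excess error $\alpha$\\
\midrule
Binary & Arbitrary & $A(\alpha)\gtrsim\vc(\C)$ and $B(\alpha)\gtrsim\repd(\C)$\\[4pt]
Binary & Identical & $n\gtrsim\frac{\repd(\C)}{\varepsilon}+\frac{\repd(\C)}{m\alpha\varepsilon}+\frac{\vc(\C)}{\sqrt m\alpha\varepsilon}+\frac{\vc(\C)}{m\alpha^2}$\\[4pt]
Real-valued & Identical & $n\gtrsim\sup_{\alpha\le\gamma\le1/4}\left(\frac{\repd_\gamma+\fat_\gamma}{\varepsilon}+\frac{\gamma\,\repd_\gamma}{m\alpha\varepsilon}+\frac{\gamma\,\fat_\gamma}{\sqrt m\alpha\varepsilon}+\frac{\gamma^2\fat_\gamma}{m\alpha^2}\right)$\\[4pt]
Dimensions $\Theta(\gamma^{-p})$, $p\ge2$ & Arbitrary & $\sum_i\varepsilon_i\gtrsim\alpha^{-p}$\\
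\bottomrule
\end{tabular}}
\end{table}

\subsection{Technical Overview}

\paragraph*{Private Priors.} The learners of~\cite{bns,lwy} run the exponential mechanism on a random class $\HH$ with $\ln|\HH|\approx\repd(\C)$. The users who estimate errors must then overcome all of this entropy. We can charge them only the VC or fat-shattering dimension, and they may be different people from those who supply the representation value.

We therefore replace the uniform distribution on $\HH$ by a prior built from unlabeled data. For each concept $c$ we form a Gibbs distribution on the hypotheses near $c$. We then take the pointwise supremum over $c$ and normalize. For binary classes the normalizing constant is at most the growth function, and one such step is enough.

For real-valued classes one step is not enough, because nearby concepts can have very different Gibbs distributions. If the entropy is $\chi$ times our target, a cover that is $s$ times finer than the current scale reduces the ratio only to about $s^2+\chi/s$. We can repeat the step, but each repetition multiplies the privacy loss by a constant. Choosing $s=\chi^{1/3}$ afresh each time sends $\chi$ to about $\chi^{2/3}$. Hence $O(\log\log(1/\alpha))$ steps suffice, and the privacy loss grows by a polylogarithmic factor.

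\paragraph*{Combining the Scales.} We assemble a hypothesis from one correction per scale, and sample the corrections in order at decreasing temperatures. This requires the change in error caused by each correction. A user with many examples knows that change precisely, but we can exploit the precision at low sensitivity only by comparing with a fixed number. So each correction comes with a \emph{claim} about the change it causes, and users only test claims. The learner looks for a sequence of corrections whose claims pass the tests and have a small sum.

\paragraph*{Lower Bound.} We compare a family of hard distributions with one reference distribution. Each user is switched to the reference by a coupling and the privacy guarantee, or by a change of measure, whichever is cheaper. These costs add up to the sums in~\eqref{eq:values}.

\subsection{Related Work}

User-level learning with identical users was studied in~\cite{levy,gkm,ghazi23,lwy}. The closest work is that of Li et al.~\cite{lwy}. Our supremum over concepts is a normalized form of their surrogate error, which also underlies their realizable-to-agnostic transformation~\cite{lwy25}. Our tests and the search for a target error extend their thresholded user-level error and their estimate of the optimal error. The normalization is Shtarkov's normalized maximum likelihood~\cite{shtarkov}. The resulting prior plays the role of the cover that Alon, Bassily and Moran~\cite{abm} build from public data.

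The optimal rates we know for unequal users concern particular estimation problems. They include mean estimation with unequal sizes~\cite{cfmt} or budgets~\cite{cmc}, and smooth regression across servers with different item-level budgets~\cite{ccv}. Amin et al.~\cite{amin} study the choice of a cap on contributions. Lowy~\cite{lowy} lists heterogeneous users as an open direction in user-level convex optimization.

Jung, Kim and Tewari~\cite{jkt} and Golowich~\cite{golowich} give conditions for learning real-valued classes under approximate DP. Under pure DP, the isotonic regression algorithm of Ghazi et al.~\cite{isotonic} already uses the fact that finer decisions have smaller sensitivity. Gibbs distributions with one temperature per scale appear, without privacy, in the work of Asadi and Abbe~\cite{aa}, following chaining algorithms for online prediction~\cite{cl}. Our lower bound combines the argument of~\cite{bns} with the coupling method of~\cite{asz} and the quantization argument of~\cite{abch,blw}.

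\section{Preliminaries}\label{sec:pre}

\paragraph*{Notation.} Throughout, $\alpha,\beta\in(0,1)$, and $N\ge4$ is an upper bound on the total number of examples. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ suppress factors polylogarithmic in $N$, $1/\alpha$ and $1/\beta$. We write $\clip_r(y)$ for the point of $[-r,r]$ nearest to $y$.

Let $\X$ be a countable domain and $\Z=\X\times[0,1]$. A dataset is a finite collection of users. User $i$ consists of a budget $\varepsilon_i\in(0,1]$ and examples $z_{i,j}=(x_{i,j},y_{i,j})\in\Z$ for $1\le j\le m_i$. The list of pairs $(m_i,\varepsilon_i)$ is the \emph{population}.

\begin{definition}[Differential Privacy~\cite{dmns,agk,jyc}]
An algorithm is \emph{private for a population} if, for every $i$, replacing the examples of user $i$ by any other $m_i$ examples changes the probability of every event by a factor of at most $e^{\varepsilon_i}$. It is \emph{strongly private} if it accepts all datasets, and adding or removing any user with budget $\varepsilon$ changes the probability of every event by a factor of at most $e^{\varepsilon/2}$.
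\end{definition}

A strongly private algorithm is private for every population.

The functions $A$ and $B$ are nondecreasing, and user $i$ contributes at most $\varepsilon_i$ to each. For $1\le s\le1/\theta$, a term-by-term comparison gives
\begin{equation}\label{eq:scale}
A(s\theta)\le s^2A(\theta),\qquad B(s\theta)\le sB(\theta),\qquad A(\theta)\ge\theta B(\theta).
\end{equation}
The function $\Phi$ is also nondecreasing.

\subsection{Learning}

Concepts and hypotheses are functions $\X\to[0,1]$. To fix the scale, we assume that some two concepts of $\C$ differ by more than $1/2$ at some point. Every binary class with two or more concepts satisfies this. Fix a measurable loss $\ell:[0,1]^2\to[0,1]$ that is $1$-Lipschitz in its first argument. For a distribution $\D$ on $\Z$ with marginal $\D_\X$, let $\err_\D(h)=\E_{(x,y)\sim\D}\,\ell(h(x),y)$.

\begin{definition}[Agnostic Learning]
An algorithm is an \emph{$(\alpha,\beta)$-agnostic learner} for $\C$ on a population if, for every $\D$, when all examples are drawn i.i.d.\ from $\D$, its output $h$ satisfies $\err_\D(h)\le\inf_{c\in\C}\err_\D(c)+\alpha$ with probability at least $1-\beta$. The output need not belong to $\C$.
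\end{definition}

Points $x_1,\dots,x_d$ are \emph{$\gamma$-shattered} if there are reals $r_1,\dots,r_d$ such that, for every $\sigma\in\{\pm1\}^d$, some $c\in\C$ has $\sigma_j(c(x_j)-r_j)\ge\gamma$ for all $j$. The supremum of such $d$ is $\fat_\gamma$. We use the following covering bound of Alon et al.~\cite{abch}; see also~\cite[Theorem 12.8]{ab}.

\begin{lemma}\label{lem:cover}
There is an absolute constant $C\ge1$ such that the following holds with $\ent(\eta)=C\,\fat_{\eta/4}\ln^2(2N/\eta)$, for every $\eta\in(0,1]$. Given at most $N$ points, $\C$ can be partitioned into at most $e^{\ent(\eta)}$ cells so that concepts in the same cell differ by at most $2\eta$ at each of the points.
\end{lemma}

\subsection{Probabilistic Representation Dimension}

We add a scale to the definition of~\cite{bns}.

\begin{definition}
A distribution over finite nonempty hypothesis classes $\HH$ is a \emph{$\gamma$-representation} of $\C$ if, for every $c\in\C$ and every distribution $\D_\X$, with probability at least $3/4$ some $h\in\HH$ satisfies $\Pr_{x\sim\D_\X}[|h(x)-c(x)|>\gamma]\le1/4$. The dimension $\repd_\gamma$ is the least $R$ for which some $\gamma$-representation always has $\ln|\HH|\le R$, and is infinite if there is none.
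\end{definition}

For $\gamma\le1/4$, our assumption on $\C$ gives $\fat_\gamma\ge1$ and $\repd_\gamma\ge\ln2$. If $\C$ is binary, then $\fat_\gamma=\vc(\C)$ and $\repd_\gamma=\repd(\C)$ in this range. As in~\cite{bns}, representations can be boosted.

\begin{lemma}[Boosting]\label{lem:boost}
Let $\lambda\ge1$, and let $T\ge128(\lambda+\ln N)$ be an odd integer. There is a random class $\HH$ with $\ln|\HH|\le T\,\repd_\gamma$ such that, for every $c\in\C$ and every set of at most $N$ points, with probability at least $1-e^{-\lambda}$ some $h\in\HH$ is within $\gamma$ of $c$ at all the points.
\end{lemma}

\subsection{Tools from Differential Privacy}

We will locate a sign change in a sequence with the exponential mechanism~\cite{mt}. Given reals $v_1,\dots,v_M$, put $v_0=+\infty$. The procedure $\mathsf{Crossing}$ outputs $j\in\{1,\dots,M\}$ with probability proportional to $\exp(-\max(v_j,-v_{j-1}))$.

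\begin{lemma}\label{lem:cross}
Changing each $v_j$ by at most $\delta$ changes each output probability by a factor of at most $e^{2\delta}$. If $\min_jv_j\le0$, then with probability at least $1-Me^{-\lambda}$ the output satisfies $v_j<\lambda$ and $v_{j-1}>-\lambda$.
\end{lemma}

\section{The Lower Bound}\label{sec:lower}

We begin with the lower bound, which explains the form of the two values. The next lemma bounds the cost of switching some users to another distribution.

\begin{lemma}\label{lem:switch}
Consider an algorithm that is private for a population, distributions $\D$ and $\D_0$, and a set $S$ of users. Suppose an output event has probability at least $15/16$ when all users sample from $\D$. When the users in $S$ sample from $\D_0$ instead, it has probability at least
\[
\frac{15}{16}\exp\Big(-\frac{16}{15}\sum_{i\in S}\varepsilon_i\,d_{TV}(\D^{m_i},\D_0^{m_i})\Big).
\]
\end{lemma}

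There are two ways to make an error of size $\gamma$ cost about $\alpha$. We can confine the problem to a region of mass $\theta\approx\alpha/\gamma$. Then the total variation distance is at most $\min(m_i\theta,1)$, which leads to $B$. Alternatively, we can use noisy labels with bias $\theta$. Then the distance is at most $\min(\sqrt{m_i}\theta,1)$, while a change of measure costs $m_i\theta^2$, which leads to $A$. The second construction needs concepts that take nearly prescribed values.

\begin{lemma}[After~\cite{abch,blw}]\label{lem:two}
Let $\gamma\ge\alpha$, and suppose $d\ge1$ points are $\gamma$-shattered. For some positive integer $d'=\Omega(d/\log^2(2d/\alpha))$, there are distinct points $x_1,\dots,x_{d'}$ and labels $y_j^-,y_j^+\in[0,1]$ with $y_j^+-y_j^-\ge\gamma$ such that, for every $\sigma\in\{-,+\}^{d'}$, some $c\in\C$ has $|c(x_j)-y_j^{\sigma_j}|\le\alpha$ for all $j$. If $\C$ is binary, so are these labels.
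\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/128$ and $\ell(\hat y,y)=|\hat y-y|$. If an algorithm is private for a population and is an $(\alpha,1/16)$-agnostic learner for $\C$ on it, then
\[
\Phi(32\alpha)=\Omega\big(1/\log^2(N/\alpha)\big).
\]
If $\C$ is binary, this holds even if the learner only has to handle binary labels.
\end{theorem}

\section{Private Priors}\label{sec:prior}

In this section we construct one prior for each scale. We first fix parameters, all of which depend only on $\C,\alpha,\beta$ and $N$. Let $K=\lceil\log_2(32/\alpha)\rceil\ge6$, and for $1\le k\le K$ let $\gamma_k=2^{-k}$ and $\theta_k=\gamma_K/\gamma_k$. Put
\[
\xi=\gamma_K/K,\qquad\Gamma=\xi\mathbb Z\cap[-2,2],\qquad\lambda=\ln(10K|\Gamma|/\beta),\qquad G=16K^2 .
\]
Let $T$ be the least odd integer that is at least $128(\lambda+\ln N)$, and define
\[
R_k=T\,\repd_{\gamma_k/4},\qquad J_k=11K^5GR_k,\qquad
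F_k=\max_{j\le k}\ \max\Big(\theta_jR_j,\ \sup_{1\le s\le1/\theta_j}\frac{\ent(\gamma_j/s)}{s^2}\Big).
\]
We assume these numbers are finite, since otherwise $\Phi(\alpha/256)=0$. Note that $R_k\ge\lambda$ and $1\le F_1\le\dots\le F_K$. We start from entropy $R_k$ and aim for entropy about $F_k$. The two values of the population pay for these two quantities.

\begin{lemma}\label{lem:pay}
If $\Phi(\alpha/256)\ge L$, then $B(\theta_k)=\widetilde\Omega(LR_k)$ and $A(\theta_k)=\widetilde\Omega(LF_k)$ for all $k$.
\end{lemma}

We measure the distance from a concept to a hypothesis by their largest difference on the data. Users may be ignored, at a price proportional to their budgets:
\[
\rho_k(c,h)=\min_{I}\Big(\frac1{J_k}\sum_{i\in I}\varepsilon_i+\frac1{\gamma_k}\max_{i\notin I,\ j\le m_i}|c(x_{i,j})-h(x_{i,j})|\Big).
\]
Here $I$ ranges over sets of users, and an empty maximum is $0$. Adding a user with budget $\varepsilon$ cannot decrease $\rho_k$, and increases it by at most $\varepsilon/J_k$.

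Now let $w$ be a distribution with full support on a finite class $\HH$, let $\rho:\C\times\HH\to[0,\infty)$, and let $\kappa>0$. We define $w^+=\mathsf{Flatten}(w,\rho,\kappa)$ by
\[
w_c(h)=\frac{w(h)e^{-\kappa\rho(c,h)}}{\sum_{g}w(g)e^{-\kappa\rho(c,g)}},\qquad
w^+(h)=\frac{\sup_{c\in\C}w_c(h)}{\sum_g\sup_{c\in\C}w_c(g)}.
\]
Each $w_c$ is normalized separately. A concept with few hypotheses near it therefore receives as much weight as a concept with many.

\begin{lemma}\label{lem:flat}
The map $\mathsf{Flatten}$ has the following properties.
\begin{enumerate}
\item If $\ln w$ changes pointwise by at most $\delta$ and $\rho$ by at most $\Delta$, then $\ln w^+$ changes pointwise by at most $4(\delta+\kappa\Delta)$.
\item Suppose $\C$ has a partition into at most $e^d$ cells such that, for every $h$, the function $\rho(\cdot,h)$ varies by at most $\omega$ on each cell. Let $D\ge1$ and $\kappa=2KD$. If $w\{h:\rho(c,h)\le r\}\ge e^{-D}$, then
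\[
w^+\{h:\rho(c,h)\le r+1/K\}\ge e^{-(1+d+2\kappa\omega)}.
\]
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:prior} repeats this step. The distribution it computes is used inside the learner and is never released.

\begin{algorithm}[ht]
\caption{$\mathsf{PrivatePrior}$}\label{alg:prior}
\begin{algorithmic}
\STATE {\bfseries Input:} a set of users, a level $k$.
\STATE Draw $\HH_k$ from Lemma~\ref{lem:boost} at scale $\gamma_k/4$.
\STATE $w\gets$ the uniform distribution on $\HH_k$, \ $\chi\gets R_k/F_k$
\WHILE{$\chi>2(9K)^3$}
\STATE $w\gets\mathsf{Flatten}(w,\rho_k,2K\chi F_k)$
\STATE $\chi\gets9K\chi^{2/3}$
\ENDWHILE
\STATE {\bfseries return} $w_k=w$
\end{algorithmic}
\end{algorithm}

For a concept $c$, the \emph{good} hypotheses at level $k$ are
\[
\G_k(c)=\Big\{g\in\HH_k:\ \Pr_{x\sim\D_\X}\big[|g(x)-c(x)|>2\gamma_k\big]\le\theta_k/K\Big\}.
\]

\begin{theorem}\label{thm:prior}
Algorithm~\ref{alg:prior} satisfies the following.
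\begin{enumerate}
\item For every fixed $\HH_k$, adding or removing a user with budget $\varepsilon$ changes $\ln w_k$ pointwise by at most $\varepsilon/G$.
\item Suppose its users hold at most $N$ examples, drawn i.i.d.\ from $\D$, and their representation value at $\theta_k$ is at least $10KJ_k$. Then for each $c\in\C$, with probability at least $1-2e^{-\lambda}$,
\[
w_k(\G_k(c))\ge\exp\big(-2(9K)^3F_k\big).
\]
\end{enumerate}
\end{theorem}

\section{Learning from an Arbitrary Population}\label{sec:upper}

We now combine the priors. Given $g_k\in\HH_k$ for each $k$, define
\[
h_0\equiv1/2,\qquad h_k=h_{k-1}+\clip_{6\gamma_k}(g_k-h_{k-1}).
\]
Each $h_k$ takes values in $[0,1]$. The clipping limits the damage that a fine-scale hypothesis can do where it is wrong.

\begin{lemma}\label{lem:glue}
If $g_k\in\G_k(c)$ for all $k$, then $\err_\D(h_K)\le\err_\D(c)+18\gamma_K$.
\end{lemma}

We need to test claims about the increments $\mu_k=\err_\D(h_k)-\err_\D(h_{k-1})$. In the following test each user casts a clipped vote, weighted according to that user's own size and budget.

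\begin{lemma}\label{lem:test}
Given a measurable $\varphi:\Z\to[-1,1]$, a center $b\in\mathbb R$ and a gap $\theta\in(0,1]$, there is a statistic $S=\sum_is_i$ such that $s_i$ depends only on user $i$ and $|s_i|\le\varepsilon_i$, with the following property. Let the examples be i.i.d.\ from $\D$, and let $W=A(\theta)/(50\ln(4/\theta))$.
\begin{enumerate}
\item If $\E_\D\varphi\ge b+\theta$, then $\E\,e^{-S}\le e^{-W}$.
\item If $\E_\D\varphi\le b-\theta$, then $\E\,e^{S}\le e^{-W}$.
\end{enumerate}
\end{lemma}

The corrections are selected by a \emph{chained mechanism}, which samples from a multiscale Gibbs distribution as in~\cite{aa}. Let $p_1,\dots,p_K$ be distributions with full support on finite sets, and let $0<D_1\le\dots\le D_K$. A \emph{path} is a sequence $(u_1,\dots,u_K)$ with $u_k$ in the $k$-th set. Suppose each prefix $u_{\le k}$ has a score $q_k(u_{\le k})\ge0$. Set $V_K=0$, and for $k=K,\dots,1$ define
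\begin{align*}
V_{k-1}(u_{<k})&=-\frac1{D_k}\ln\sum_{u_k}p_k(u_k)\exp\big(-D_k(q_k+V_k)(u_{\le k})\big),\\
Q(u_k\mid u_{<k})&=p_k(u_k)\exp\big(D_kV_{k-1}(u_{<k})-D_k(q_k+V_k)(u_{\le k})\big).
\end{align*}
The mechanism samples a path from $Q$. We call $V_0\ge0$ its \emph{root value}, and write $p(u_{\le k})=\prod_{j\le k}p_j(u_j)$.

\begin{lemma}\label{lem:chain}
The chained mechanism has the following properties.
\begin{enumerate}
\item Suppose each $\ln p_k$ changes pointwise by at most $\delta$, and each $q_k$ by at most $\delta/D_k$. Then $V_0$ changes by at most $2K\delta/D_1$, and the probability of each path changes by a factor of at most $e^{4K^2\delta}$.
\item If a distribution $\pi$ on paths always has $\pi(u_k\mid u_{<k})\le e^{D_k}p_k(u_k)$, then $V_0\le K+\E_\pi\sum_kq_k$.
\item With probability at least $1-Ke^{-D_1}$, the sampled path satisfies, for all $k$,
\[
q_k(u_{\le k})\le V_0+K\qquad\text{and}\qquad Q(u_{\le k})\le e^{K(V_0+K)D_k}\,p(u_{\le k}).
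\]
\end{enumerate}
\end{lemma}

In our application $u_k=(g_k,b_k)\in\HH_k\times\Gamma$, where $b_k$ is a claimed upper bound on $\mu_k$. We take
\[
p_k=w_k\times\mathrm{Uniform}(\Gamma),\qquad D_k=2(9K)^3F_k+\lambda .
\]
For a prefix $u_{\le k}$, let $S_k(u_{\le k})$ be the statistic of Lemma~\ref{lem:test} with
\[
\varphi(x,y)=\frac{\ell(h_k(x),y)-\ell(h_{k-1}(x),y)}{6\gamma_k},\qquad\text{center }\frac{b_k+\xi}{6\gamma_k},\qquad\text{gap }\frac{\xi}{6\gamma_k}=\frac{\theta_k}{6K}.
\]
It separates $\mu_k\le b_k$ from $\mu_k\ge b_k+2\xi$. Given a target $a\in\Gamma$ for the sum of the claims, the scores are
\begin{equation}\label{eq:score}
q_k(u_{\le k})=\frac{\max(S_k(u_{\le k}),0)}{GD_k}+6K\cdot\ind\Big[k=K\text{ and }\sum_{j\le K}b_j>a\Big].
\end{equation}
Let $V^a$ be the corresponding root value. Algorithm~\ref{alg:learn} finds a low target whose root value is small, and then samples a path for it.

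\begin{algorithm}[ht]
\caption{$\mathsf{PrivateLearner}$}\label{alg:learn}
\begin{algorithmic}
\STATE {\bfseries Input:} a dataset, parameters $\alpha,\beta,N$.
\STATE Assign each user to group 1 or group 2 by an independent fair coin.
\STATE $w_k\gets\mathsf{PrivatePrior}(\text{group 1},k)$ for $k=1,\dots,K$
\STATE Compute the statistics $S_k$ from group 2, and the root values $V^a$ for all $a\in\Gamma$.
\STATE Select $a$ by running $\mathsf{Crossing}$ on the numbers $D_1(V^a-3K)$, in increasing order of $a$.
\STATE Sample a path from the chained mechanism with scores~\eqref{eq:score} and target $a$.
\STATE {\bfseries return} $h_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is $L=\mathrm{polylog}(N,1/\alpha,1/\beta)$ such that the following holds for every class $\C$ and every $1$-Lipschitz loss. Algorithm~\ref{alg:learn} is strongly private. It is an $(\alpha,\beta)$-agnostic learner for $\C$ on every population that has at most $N$ examples and satisfies $\Phi(\alpha/256)\ge L$.
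\end{theorem}

\section{Consequences}\label{sec:cons}

\paragraph*{Classification.} For a binary class, $\Phi(\alpha)=\min(A(4\alpha)/\vc(\C),\,B(4\alpha)/\repd(\C))$. To obtain a classifier, run the learner with the loss $\min(|\hat y-y|,1/2)$ and accuracy $\alpha/2$, and round its output. Twice this loss bounds the zero-one loss of the rounded hypothesis, with equality for binary concepts. By~\eqref{eq:scale}, constant factors in $\alpha$ change $A$ and $B$ by constant factors. This gives the first row of Table~\ref{tab:sum}.

\paragraph*{Identical Users.} For $n$ users with the same $m$ and $\varepsilon$, the quantity $n/\Phi(\alpha)$ is within a constant factor of the expression in the third row. For binary classes, where $\vc(\C)=O(\repd(\C))$~\cite{bns}, it becomes the second row. This matches the lower bound of~\cite{ghazi23}.

\paragraph*{Rich Classes.} Suppose $\fat_\gamma=\Theta(\gamma^{-p})$ and $\repd_\gamma=O(\gamma^{-p})$ for a constant $p\ge2$. We have $A(1)=B(1)=\sum_i\varepsilon_i$. By~\eqref{eq:scale}, both values at $\theta$ are at least $\theta^2\sum_i\varepsilon_i$. Hence $\Phi(\alpha)=\Theta(\alpha^p\sum_i\varepsilon_i)$, which gives the last row.

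Lipschitz functions on the rational points of $[0,1]^p$ are one example, since a uniform cover~\cite{kt} is a representation. Another, with $p=2$, is the class $x\mapsto(1+\langle v,x\rangle)/2$ for unit vectors $v$, on a countable dense subset of the unit ball of $\ell_2$. Here the signs of $O(\gamma^{-2})$ random projections of $v$ give a representation~\cite{knr}.

\paragraph*{Making Users Equal Is Suboptimal.} Take thresholds on a domain with $\log|\X|=\Theta(\alpha^{-1/2})$, so that $\vc(\C)=1$ and $\repd(\C)=\Theta(\alpha^{-1/2})$~\cite{fx}. Let $\alpha$ be small, let all budgets be $1$, and let $L'$ be a sufficiently large power of $\log(1/\alpha)$. Suppose $L'$ users hold $\alpha^{-2}$ examples each, and $L'\alpha^{-1/2}$ users hold $\alpha^{-1}$ each. The former supply the estimation value and the latter the representation value, so excess error $\alpha$ is achievable.

Suppose instead that we keep at most $m$ examples per user, merge users into $n$ batches of size $m$, and call a learner that is $1$-DP with respect to batches. Then $nm\le L'm+L'\alpha^{-3/2}$. By Theorem~\ref{thm:lower}, an error below a small constant requires $n=\widetilde\Omega(\alpha^{-1/2})\ge2L'$. This forces $nm\le2L'\alpha^{-3/2}$, so the error is $\widetilde\Omega(\alpha^{3/4})$ for every choice of $m$.

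\paragraph*{Unknown Accuracy.} When sizes and budgets are private, the achievable accuracy is not known in advance. It can be selected privately, because one user has little influence on $\Phi$.

\begin{corollary}\label{cor:adapt}
There are $L'=\mathrm{polylog}(N,1/\beta)$ and a strongly private algorithm, given only $\C,\ell,N,\beta$, with the following property. On every population with at most $N$ examples, it is a $(512\alpha,\beta)$-agnostic learner for every $\alpha\le1/4$ such that $\Phi(\alpha)\ge L'$.
\end{corollary}

\section{Conclusion}

We characterized pure private agnostic learning from an arbitrary population by comparing two sums over users with two dimensions of the class, at every scale. Several questions remain. Our polylogarithmic factors have large exponents, and the learner is not computationally efficient. The upper bound covers the squared loss after rescaling, but we do not claim that it is tight there. Finally, the algorithm uses $\varepsilon_i\le1$, and we do not know the answer for larger budgets or for approximate DP.

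\begin{thebibliography}{99}
\small
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{klnrs} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
\bibitem{bns} A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. JMLR, 2019.
\bibitem{lwy} B. Li, W. Wang, P. Ye. Improved bounds for pure private agnostic learning: Item-level and user-level privacy. arXiv:2407.20640, 2024.
\bibitem{ghazi23} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS, 2023.
\bibitem{agk} M. Alaggan, S. Gambs, A.-M. Kermarrec. Heterogeneous differential privacy. J. Privacy and Confidentiality, 2016.
\bibitem{jyc} Z. Jorgensen, T. Yu, G. Cormode. Conservative or liberal? Personalized differential privacy. ICDE, 2015.
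\bibitem{levy} D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS, 2021.
\bibitem{gkm} B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208, 2021.
\bibitem{lwy25} B. Li, W. Wang, P. Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. arXiv:2510.01291, 2025.
\bibitem{shtarkov} Y. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.
\bibitem{abm} N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.
\bibitem{cfmt} R. Cummings, V. Feldman, A. McMillan, K. Talwar. Mean estimation with user-level privacy under data heterogeneity. NeurIPS, 2022.
\bibitem{cmc} S. Chaudhuri, K. Miagkov, T. Courtade. Mean estimation under heterogeneous privacy demands. Preprint, 2023.
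\bibitem{ccv} T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.
\bibitem{amin} K. Amin, A. Kulesza, A. Mu\~noz Medina, S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. ICML, 2019.
\bibitem{lowy} A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026.
\bibitem{jkt} Y. H. Jung, B. Kim, A. Tewari. On the equivalence between online and private learnability beyond binary classification. NeurIPS, 2020.
\bibitem{golowich} N. Golowich. Differentially private nonparametric regression under a growth condition. COLT, 2021.
\bibitem{isotonic} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Private isotonic regression. NeurIPS, 2022.
\bibitem{aa} A. R. Asadi, E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural nets. arXiv:1906.11148, 2019.
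\bibitem{cl} N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. Ann. Statist., 1999.
\bibitem{asz} J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
\bibitem{abch} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.
\bibitem{blw} P. Bartlett, P. Long, R. Williamson. Fat-shattering and the learnability of real-valued functions. JCSS, 1996.
\bibitem{ab} M. Anthony, P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{mt} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{kt} A. Kolmogorov, V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.
\bibitem{knr} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.
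\bibitem{fx} V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT, 2014.
\end{thebibliography}

\appendix

\section{Additional Preliminaries}

\subsection{Concentration Bounds}

We use three standard inequalities.
\begin{itemize}
\item (Chernoff) If $X$ is a sum of independent $[0,1]$-valued variables, then $\Pr[X\le\E X/2]\le e^{-\E X/8}$.
\item (Hoeffding's lemma) If $v\in[-1,1]$, then $\E\,e^{tv}\le e^{t\E v+t^2/2}$ for all real $t$.
\item (Hoeffding's inequality) If $Y$ is the average of $m$ independent $[-1,1]$-valued variables, then $\Pr[Y-\E Y>r]\le e^{-mr^2/2}$ for $r>0$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:boost}}

\begin{proof}
Draw $\HH^1,\dots,\HH^T$ independently from an optimal $\gamma$-representation. Let $\HH$ consist of the pointwise medians of all tuples in $\HH^1\times\dots\times\HH^T$. The size bound is immediate.

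Fix $c$ and the points. Say that $h$ \emph{misses} $x$ if $|h(x)-c(x)|>\gamma$. Give each point weight $1$. In round $t$, choose $h^t\in\HH^t$ that misses the least weight, and multiply the weight of each missed point by $9/7$. Since $\HH^t$ is independent of the current weights, the expected fraction of weight missed is at most $\frac34\cdot\frac14+\frac14=\frac7{16}$. The expected total weight thus grows by a factor of at most $1+\frac27\cdot\frac7{16}=\frac98$ per round.

If the median of $h^1,\dots,h^T$ misses a point, that point has final weight at least $(9/7)^{T/2}$. By Markov's inequality, this has probability at most
\[
N(9/8)^T(7/9)^{T/2}=N(63/64)^{T/2}\le Ne^{-T/128}\le e^{-\lambda}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}

\begin{proof}
Each weight, and hence the total weight, changes by a factor of at most $e^\delta$. For the second statement, the first index with $v_j\le0$ has weight at least $1$, while every index that violates the conclusion has weight at most $e^{-\lambda}$.
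\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:switch}}

\begin{proof}
Let $\z$ be the original dataset and $\z'$ the switched one. Couple them so that users outside $S$ have the same examples, and the examples of $i\in S$ differ with probability $d_{TV}(\D^{m_i},\D_0^{m_i})$. Let $\Delta$ be the total budget of the users whose examples differ. Let $f(\z)$ be the probability of the event on input $\z$, and let $P=\E f(\z)\ge15/16$. Privacy gives $f(\z')\ge e^{-\Delta}f(\z)$. By Jensen's inequality for the measure with density $f(\z)/P$,
\[
\E f(\z')\ge P\exp\big(-\E[\Delta f(\z)]/P\big)\ge P\exp(-\E\Delta/P).
\]
The right side is increasing in $P$, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

\begin{proof}
Restrict $2^d$ shattering concepts to the $d$ points, and round their values to the nearest multiple of $1/\lceil1/\alpha\rceil$. This moves each value by at most $\alpha/2$ and fixes $0$ and $1$. Any two of the rounded functions differ by at least $2\gamma-\alpha\ge\gamma$ at some point.

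A \emph{triple} $(x,y^-,y^+)$ consists of one of the points and two grid values with $y^+-y^-\ge\gamma$. The number of triples is $M=O(d/\alpha^2)$. A \emph{pattern} is a possibly empty set of triples with distinct points. A family of functions \emph{realizes} a pattern if every choice of one value from each triple is attained by some member.

We claim that any $(2M)^t$ of the rounded functions realize at least $2^t$ patterns. For $t=0$ they realize the empty pattern. For $t\ge1$, split the functions into pairs and assign to each pair a triple that separates it. Some triple $(x,y^-,y^+)$ is assigned to at least $(2M)^{t-1}$ pairs. This gives two subfamilies of that size, one equal to $y^-$ at $x$ and the other equal to $y^+$. By induction each realizes at least $2^{t-1}$ patterns, none of which involves $x$. The whole family realizes all of them. For each pattern realized by both subfamilies, it also realizes that pattern with $(x,y^-,y^+)$ added. The claim follows.

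Let $d'\ge1$ be the largest size of a realized pattern. At most $(2M)^{d'}$ patterns have size at most $d'$. Taking $t=\lfloor d/\log_2(2M)\rfloor$ gives $d'\ge\max(1,t/\log_2(2M))=\Omega(d/\log^2(2d/\alpha))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix $\gamma\in[32\alpha,1/4]$.

\emph{The representation value.} Let $\theta=4\alpha/\gamma$. Let $\D_0$ put all its mass on one point, with a uniform label in $\{0,1\}$. Every hypothesis has error $1/2$ on $\D_0$. Let $P_0$ be the learner's output distribution when all users sample from $\D_0$.

Given $c\in\C$ and $\D_\X$, let $\D$ draw from $\D_0$ with probability $1-\theta$, and otherwise draw $(x,c(x))$ with $x\sim\D_\X$. The excess error of $h$ on $\D$ is $\theta\,\E_{\D_\X}|h-c|$. If this is at most $\alpha$, Markov's inequality gives $\Pr_{\D_\X}[|h-c|>\gamma]\le1/4$. Also $d_{TV}(\D^m,\D_0^m)\le\min(m\theta,1)$. By Lemma~\ref{lem:switch} applied to all users, a draw $h\sim P_0$ satisfies $\Pr_{\D_\X}[|h-c|>\gamma]\le1/4$ with probability at least
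\[
\tau=\tfrac{15}{16}\exp\big(-\tfrac{16}{15}B(\theta)\big).
\]
The distribution $P_0$ depends on neither $c$ nor $\D_\X$. If $B(\theta)\le1/5$, then $\tau\ge3/4$, so one draw is a $\gamma$-representation. This contradicts $\repd_\gamma\ge\ln2$. Hence $B(\theta)>1/5$. Now $\lceil(\ln4)/\tau\rceil\le3/\tau$ independent draws form a $\gamma$-representation, and so
\[
\repd_\gamma\le\ln3.2+\tfrac{16}{15}B(\theta)\le7B(\theta)\le7B(32\alpha/\gamma).
\]

\emph{The estimation value.} Now let $\theta=32\alpha/\gamma\le1$. Take any $\gamma$-shattered set of size $d\ge1$ and apply Lemma~\ref{lem:two}. Let $\D_\sigma$ choose $j\le d'$ uniformly and label $x_j$ by $y_j^{\sigma_j}$ with probability $(1+\theta)/2$, and by the other label otherwise. Redefine $\D_0$ to use both labels with equal probability, and let $P_0$ be the corresponding output distribution.

Put $f_\sigma(x_j)=y_j^{\sigma_j}$. The triangle inequality gives
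\[
\err_{\D_\sigma}(h)\ge\err_{\D_\sigma}(f_\sigma)+\theta\,\E_j|h(x_j)-f_\sigma(x_j)| .
\]
Some concept has error at most $\err_{\D_\sigma}(f_\sigma)+\alpha$. A successful output therefore has $\E_j|h(x_j)-f_\sigma(x_j)|\le2\alpha/\theta=\gamma/16$. It then lies in the set $O_\sigma$ of hypotheses for which rounding each $h(x_j)$ to the nearer of $y_j^\pm$ recovers at least $7/8$ of the signs $\sigma_j$. By Hoeffding's inequality, a fixed $h$ lies in $O_\sigma$ for at most an $e^{-9d'/32}$ fraction of all $\sigma$. So we can fix $\sigma$ with $P_0(O_\sigma)\le e^{-9d'/32}$.

The likelihood ratio $\D_\sigma/\D_0$ has second moment $1+\theta^2$ under $\D_0$. Hence $\mathrm{KL}(\D_\sigma\|\D_0)\le\theta^2$, and Pinsker's inequality gives $d_{TV}(\D_\sigma^m,\D_0^m)\le\min(\sqrt m\theta,1)$. Let $S$ be the set of users with $\varepsilon_i\min(\sqrt{m_i}\theta,1)\le m_i\theta^2$. Write $A(\theta)=A'+A''$, where $A'$ is the contribution of $S$ and $A''=\sum_{i\notin S}m_i\theta^2$.

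Let $P'$ be the output distribution when $S$ samples from $\D_0$ and the others from $\D_\sigma$. Lemma~\ref{lem:switch} gives $P'(O_\sigma)\ge\frac{15}{16}e^{-16A'/15}$. The Cauchy--Schwarz inequality gives $P'(O_\sigma)^2\le e^{A''}P_0(O_\sigma)$. Together,
\[
e^{-9d'/32}\ge(15/16)^2\,e^{-32A(\theta)/15}.
\]
Since $2\ln(16/15)<0.13$ and $d'\ge1$, we obtain $d'\le15A(\theta)$. Thus $d=O(A(\theta)\log^2(2d/\alpha))$. As $A(\theta)\le N$, this first gives $d=O(N^2/\alpha)$, and then $d=O(A(\theta)\log^2(N/\alpha))$. The shattered set was arbitrary, so the same bound holds for $\fat_\gamma$.

The two bounds prove the theorem. When $\C$ is binary, all the distributions above have binary labels.
\end{proof}

\section{Proofs from Section~\ref{sec:prior}}

\subsection{Proof of Lemma~\ref{lem:pay}}

\begin{proof}
Note that $\alpha/256\le\gamma_K/4$. Let $j\le k$. Taking $\gamma=\gamma_j/4$ in~\eqref{eq:phi} gives $B(\theta_j)\ge L\,\repd_{\gamma_j/4}=LR_j/T$. The case $j=k$ is the first claim. By~\eqref{eq:scale}, it also follows that $A(\theta_k)\ge A(\theta_j)\ge L\theta_jR_j/T$.

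For $1\le s\le1/\theta_j$, take $\gamma=\gamma_j/(4s)\ge\gamma_K/4$ in~\eqref{eq:phi}. This gives
\[
L\,\fat_{\gamma_j/(4s)}\le A(s\theta_j)\le s^2A(\theta_j)\le s^2A(\theta_k).
\]
Hence $L\,\ent(\gamma_j/s)/s^2\le C\ln^2(2N/\gamma_K)\,A(\theta_k)$. We have now bounded every term in the definition of $F_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}

\begin{proof}
For the first part, the numerator and denominator of $w_c(h)$ each change by a factor of at most $e^{\delta+\kappa\Delta}$. So $\sup_cw_c(h)$ changes by a factor of at most $e^{2(\delta+\kappa\Delta)}$. Normalizing at most squares this factor.

For the second part, choose a representative of each cell. If $c$ has representative $c'$, then $w_c\le e^{2\kappa\omega}w_{c'}$ pointwise. Each $w_{c'}$ has total mass $1$, so
\[
\sum_g\sup_cw_c(g)\le e^{d+2\kappa\omega}.
\]
For the concept in the statement, the denominator of $w_c$ is at least $e^{-D-\kappa r}$. Therefore
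\[
w_c\{h:\rho(c,h)>r+1/K\}\le e^{D-\kappa/K}=e^{-D}\le1/e .
\]
The complementary set has $w_c$-mass at least $1-1/e\ge1/e$. Since $w^+\ge e^{-d-2\kappa\omega}w_c$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prior}}

\begin{proof}
The values of $\chi$ do not depend on the data. Initially $\chi=R_k/F_k\le1/\theta_k\le2^K$. Each iteration multiplies $\log_2(\chi/(9K)^3)$ by $2/3$, and the loop ends once this quantity is at most $1$. So $\chi$ decreases, and the number of iterations is $t\le\lceil\log_{3/2}K\rceil$. In particular, $t\le K$ and $4^t\le4K^4$.

\emph{Stability.} Every call has $\kappa=2K\chi F_k\le2KR_k$. One user changes $\rho_k$ by at most $\varepsilon/J_k$, and the initial distribution does not depend on the data. By Lemma~\ref{lem:flat}, $\ln w_k$ changes by at most
\[
\frac{2KR_k\varepsilon}{J_k}\sum_{j=1}^t4^j\le\frac{2KR_k\varepsilon}{J_k}\cdot\frac{16K^4}{3}\le\frac\varepsilon G .
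\]

\emph{Mass near $c$.} By Lemma~\ref{lem:boost}, with probability at least $1-e^{-\lambda}$ some $h\in\HH_k$ has $\rho_k(c,h)\le1$. Assume this. We show that after $j$ iterations,
\begin{equation}\label{eq:inv}
w\{h:\rho_k(c,h)\le1+j/K\}\ge e^{-\chi F_k}.
\end{equation}
For $j=0$ this holds because $|\HH_k|\le e^{R_k}$.

For the inductive step, let $s=\chi^{1/3}$, so that $1\le s\le1/\theta_k$. Apply Lemma~\ref{lem:cover} to the users' points with $\eta=\gamma_k/s$. There are at most $e^{s^2F_k}$ cells, and $\rho_k(\cdot,h)$ varies by at most $2/s$ on each. Lemma~\ref{lem:flat} with $D=\chi F_k$ increases the radius by $1/K$ and replaces $\chi F_k$ by
\[
1+s^2F_k+8K\chi F_k/s\le(2+8K)\chi^{2/3}F_k\le9K\chi^{2/3}F_k .
\]
This proves~\eqref{eq:inv}. At termination, $w_k\{h:\rho_k(c,h)\le2\}\ge\exp(-2(9K)^3F_k)$.

\emph{Generalization.} It remains to show that, with probability at least $1-e^{-\lambda}$, every $g\in\HH_k$ with $\rho_k(c,g)\le2$ is good. Fix $\HH_k$ and $g\in\HH_k\setminus\G_k(c)$. Let $X$ be the total budget of the users who hold a point with $|g(x)-c(x)|>2\gamma_k$. If $\rho_k(c,g)\le2$, all these users belong to the minimizing set $I$, and so $X\le2J_k$.

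Each point has this property with probability more than $\theta_k/K$. Using $1-(1-r)^m\ge\frac12\min(mr,1)$, we get
\[
\E X\ge\frac1{2K}\sum_i\varepsilon_i\min(m_i\theta_k,1)\ge5J_k .
\]
Since all budgets are at most $1$, the Chernoff bound gives $\Pr[X\le2J_k]\le e^{-5J_k/8}\le e^{-R_k-\lambda}$. A union bound over $\HH_k$ finishes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:glue}}

\begin{proof}
Fix $x$, and say that level $k$ \emph{fails} if $|g_k(x)-c(x)|>2\gamma_k$. If no level up to $k$ fails, then $h_k(x)=g_k(x)$. This holds for $k=1$ because $6\gamma_1>1$, and it follows inductively from $|g_k(x)-g_{k-1}(x)|\le2\gamma_k+2\gamma_{k-1}=6\gamma_k$.

If no level fails, then $|h_K(x)-c(x)|\le2\gamma_K$. If the first failure is at $k\ge2$, then
\[
|h_K(x)-c(x)|\le2\gamma_{k-1}+\sum_{j\ge k}6\gamma_j\le16\gamma_k .
\]
The bound $16\gamma_k$ is trivial for $k=1$. Hence $\E|h_K-c|\le2\gamma_K+\sum_k16\gamma_k\theta_k/K=18\gamma_K$. The lemma follows because the loss is $1$-Lipschitz.
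\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
Let $l=\ln(4/\theta)\ge1$, and let $Y_i$ be the average of $\varphi$ over the examples of user $i$. Define
\[
r_i=\sqrt{\frac{2l}{m_i}},\qquad\nu_i=\frac{\theta}{2(\theta+r_i)},\qquad v_i=\clip_1\Big(\frac{Y_i-b}{\theta+r_i}\Big),\qquad s_i=\min(\varepsilon_i,\nu_i)\,v_i .
\]
Suppose $\E_\D\varphi\ge b+\theta$, and let $U_i=Y_i-\E Y_i\le2$. The function $\clip_1$ is nondecreasing and satisfies $\clip_1(y)\ge y-\max(y-1,0)$. Therefore
\[
\E v_i\ge\E\,\clip_1\Big(\frac{U_i+\theta}{\theta+r_i}\Big)\ge\frac{\theta-\E\max(U_i-r_i,0)}{\theta+r_i}\ge\nu_i .
\]
The last step uses $\E\max(U_i-r_i,0)\le2\Pr[U_i>r_i]\le2e^{-l}=\theta/2$.

With $t=\min(\varepsilon_i,\nu_i)$, Hoeffding's lemma gives $\E\,e^{-s_i}\le e^{-t\nu_i+t^2/2}\le e^{-t\nu_i/2}$. Since $2(1+\sqrt{2l})\le5\sqrt l$, we have $\nu_i\ge\min(\sqrt{m_i}\theta,1)/(5\sqrt l)$. Hence
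\[
t\nu_i=\min(\varepsilon_i\nu_i,\nu_i^2)\ge\frac{\min(m_i\theta^2,\ \varepsilon_i\sqrt{m_i}\theta,\ \varepsilon_i)}{25l}.
\]
Multiplying over the users proves the first statement. Replacing $(\varphi,b)$ by $(-\varphi,-b)$ negates $S$ and gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
For the first part, backward induction shows that $V_{k-1}$ changes by at most $\sum_{j\ge k}2\delta/D_j$. This gives the bound on $V_0$. Because the $D_j$ are nondecreasing, the logarithm of $p_ke^{-D_k(q_k+V_k)}$ changes by at most $2\delta+D_k\sum_{j>k}2\delta/D_j\le2K\delta$. After normalization, each of the $K$ conditional probabilities changes by a factor of at most $e^{4K\delta}$.

For the second part, fix $u_{<k}$ and let $\E$ denote expectation under $\pi(\cdot\mid u_{<k})$. By the assumption and Jensen's inequality,
\[
e^{-D_kV_{k-1}}\ge e^{-D_k}\,\E\,e^{-D_k(q_k+V_k)}\ge e^{-D_k(1+\E[q_k+V_k])}.
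\]
So $V_{k-1}\le1+\E[q_k+V_k]$, and iterating gives the claim.

For the third part, let $\iota_k=\ln(Q(u_k\mid u_{<k})/p_k(u_k))=D_k(V_{k-1}-q_k-V_k)$. Given any $u_{<k}$, the choices of $u_k$ with $\iota_k<-D_k$ have total probability at most $e^{-D_k}$. So with probability at least $1-Ke^{-D_1}$, we have $1+\iota_k/D_k\ge0$ for all $k$. Telescoping gives
\[
\sum_kq_k+\sum_k(1+\iota_k/D_k)=V_0+K .
\]
All terms on the left are nonnegative. Thus $q_k\le V_0+K$ and $\iota_k\le(V_0+K)D_k$. Finally, $\ln(Q(u_{\le k})/p(u_{\le k}))=\sum_{j\le k}\iota_j\le K(V_0+K)D_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Privacy.} Add a user with budget $\varepsilon$ to an arbitrary dataset. Fix the classes $\HH_k$ and all the group assignments. If the new user joins group 1, each $\ln p_k$ changes by at most $\varepsilon/G$, by Theorem~\ref{thm:prior}. If the user joins group 2, each $q_k$ changes by at most $\varepsilon/(GD_k)$, by Lemma~\ref{lem:test}.

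In both cases the first part of Lemma~\ref{lem:chain} applies with $\delta=\varepsilon/G$, for every target. By Lemma~\ref{lem:cross}, selecting $a$ has privacy loss at most $4K\delta$. Sampling the path has privacy loss at most $4K^2\delta$. The total is at most $8K^2\varepsilon/G=\varepsilon/2$.

\emph{The groups and the priors.} Let $B_1$ be the representation value of group 1, and $A_2$ the estimation value of group 2. By Lemma~\ref{lem:pay}, a sufficiently large polylogarithmic $L$ ensures $A(\theta_k),B(\theta_k)\ge32\lambda$. By the Chernoff bound, with probability at least $1-\beta/10$ we have $B_1(\theta_k)\ge B(\theta_k)/4$ and $A_2(\theta_k)\ge A(\theta_k)/4$ for all $k$.

We have $J_k=\widetilde O(R_k)$ and $D_k=\widetilde O(F_k)$. So, by~\eqref{eq:scale} and Lemma~\ref{lem:pay}, a sufficiently large polylogarithmic $L$ also ensures that on this event
\begin{equation}\label{eq:enough}
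B_1(\theta_k)\ge10KJ_k,\qquad W_k:=\frac{A_2(\theta_k/(6K))}{50\ln(24K/\theta_k)}\ge86K^3D_k .
\end{equation}

Fix $c^*\in\C$ with $\err_\D(c^*)\le\inf_c\err_\D(c)+\gamma_K$. By Theorem~\ref{thm:prior}, except with probability $2Ke^{-\lambda}\le\beta/5$, we have $w_k(\G_k(c^*))\ge e^{-(D_k-\lambda)}$ for all $k$. From now on, fix the groups, the classes $\HH_k$ and the examples of group 1 so that these events hold. The priors are then fixed, and the examples of group 2 are still i.i.d.\ from $\D$.

\emph{Achievable targets have small root value.} Let
\[
a^*=\err_\D(c^*)-\err_\D(h_0)+19\gamma_K\in[-1,2].
\]
Define a distribution $\pi$ on paths as follows. Draw $g_k$ from $w_k$ conditioned on $\G_k(c^*)$, and let $b_k$ be $\mu_k$ rounded up to $\Gamma$. Since $|\Gamma|\le e^\lambda$, we have $\pi(u_k\mid u_{<k})\le e^{D_k}p_k(u_k)$. By Lemma~\ref{lem:glue}, every path in the support of $\pi$ satisfies
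\[
\sum_kb_k\le\err_\D(h_K)-\err_\D(h_0)+K\xi\le a^* .
\]
Every prefix of such a path has $\mu_k\le b_k$. Lemma~\ref{lem:test} then gives $\E\max(S_k,0)\le\E\,e^{S_k}\le e^{-\lambda}$, where the expectation is over group 2.

The distribution $\pi$ does not depend on the examples of group 2. By Markov's inequality, except with probability $Ke^{-\lambda}\le\beta/10$, we have $\E_\pi\sum_k\max(S_k,0)\le1$. The second part of Lemma~\ref{lem:chain} now gives
\begin{equation}\label{eq:root}
V^a\le K+1\le2K\qquad\text{for all }a\in\Gamma\text{ with }a\ge a^* .
\end{equation}

\emph{The selected target.} By~\eqref{eq:root}, the last input to $\mathsf{Crossing}$ is negative. Apply Lemma~\ref{lem:cross} and recall that $D_1\ge\lambda$. Except with probability $|\Gamma|e^{-\lambda}\le\beta/10$, the selected $a$ has $V^a<3K+1\le4K$, and either $a=-2$ or $V^{a-\xi}>3K-1\ge2K$. In both cases $a\le a^*+\xi$, using~\eqref{eq:root} in the second.

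\emph{The sampled path.} By the third part of Lemma~\ref{lem:chain}, except with probability $\beta/10$ the sampled path has $q_k\le5K$ for all $k$ and obeys the bound on $Q$ given there. In view of~\eqref{eq:score}, it then satisfies $\sum_kb_k\le a$ and, for all $k$,
\begin{equation}\label{eq:pass}
S_k(u_{\le k})\le80K^3D_k,\qquad Q(u_{\le k})\le e^{5K^2D_k}p(u_{\le k}).
\end{equation}

Call a prefix $u_{\le k}$ \emph{false} if $\mu_k\ge b_k+2\xi$. This property does not depend on the examples of group 2. Given those examples and $a$, the probability of sampling a false prefix of length $k$ that satisfies~\eqref{eq:pass} is at most
\[
e^{5K^2D_k}\sum_{u_{\le k}\text{ false}}p(u_{\le k})\,\ind\big[S_k(u_{\le k})\le80K^3D_k\big].
\]
This bound does not involve $a$. By Lemma~\ref{lem:test} and Markov's inequality, each indicator has expectation at most $e^{80K^3D_k-W_k}$. By~\eqref{eq:enough}, the whole expression has expectation at most $e^{-D_k}\le e^{-\lambda}$. Summing over $k$ adds at most $\beta/10$ to the failure probability.

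The failure probabilities above sum to less than $\beta$. If none of the failures occurs, no prefix of the sampled path is false, and
\[
\err_\D(h_K)-\err_\D(h_0)=\sum_k\mu_k\le a+2K\xi\le a^*+3\gamma_K .
\]
Therefore $\err_\D(h_K)\le\err_\D(c^*)+22\gamma_K\le\inf_c\err_\D(c)+\alpha$.
\end{proof}

\section{Proof of Corollary~\ref{cor:adapt}}

\begin{proof}
Let $\lambda'=\ln(2N/\beta)$. Choose a polylogarithmic $L\ge8\lambda'$ that works in Theorem~\ref{thm:upper} for failure probability $\beta/2$ and all accuracies at least $1/N$. Put $L'=6L$.

Let $\alpha_1<\alpha_2<\cdots$ be the powers of two in $[1/N,1/4]$. Select $j$ by running $\mathsf{Crossing}$ on $v_j=(4L-\Phi(\alpha_j))/16$. Then run Algorithm~\ref{alg:learn} with accuracy $256\alpha_j$, failure probability $\beta/2$, and all budgets halved. If $256\alpha_j\ge1$ or the algorithm's parameters are infinite, output a constant instead.

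A user with budget $\varepsilon$ changes $\Phi$ by at most $\varepsilon/\ln2\le2\varepsilon$. Each of the two stages thus has privacy loss at most $\varepsilon/4$, so the algorithm is strongly private.

Suppose $\Phi(\alpha)\ge6L$. Then $16\le\Phi(\alpha)\le A(4\alpha)\le16N\alpha^2$, so $\alpha\ge1/N$. The last $v_j$ is negative because $\Phi$ is nondecreasing. By Lemma~\ref{lem:cross}, with probability at least $1-\beta/2$ we have $\Phi(\alpha_j)\ge2L$, and either $j=1$ or $\Phi(\alpha_{j-1})<6L$. In both cases $\alpha_j\le2\alpha$. Halving the budgets reduces $\Phi$ by a factor of at most $2$. Theorem~\ref{thm:upper} therefore gives excess error at most $256\alpha_j\le512\alpha$, except with further probability $\beta/2$.
\end{proof}

\end{document}
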